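# Open Reconfigurable Action Theories: When Reachability Is Decidable for Unboundedly Many Modules

Claude

*Autonomous unpublished manuscript*

## Abstract

In a Reconfigurable Action Theory (RAT), actions load and unload modules from a finite catalogue. We study open RAT systems, in which propositional templates can be instantiated without bound and each instance is permanently bound to its providers. An architecture says which types may provide for which. It also says whether a module may only read a provider or the core, listen to its actions, or veto them, and whether it may write to the core. We assume that the core changes only through action effects, that loading and unloading have no such effects, and that goals assert the existence of instances with given outputs.

Under these assumptions we classify all architectures. If modules cannot refuse unloading, reachability is decidable exactly when the architecture avoids four graph patterns. If they can refuse it, one further pattern completes the classification. Both conditions can be checked in polynomial time. The decidable cases include dependency graphs of unbounded depth and unboundedly many writers. For an architecture without writers, reachability is PSPACE-complete, hyper-Ackermann-complete, or undecidable. All three cases occur for read-only modules, which are known to preserve existing behavior.

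## 1. Introduction

Reasoning about actions usually starts from a vocabulary that is known in advance. Ji's Reconfigurable Action Theories [1] let actions change that vocabulary by loading and unloading modules of causal laws. The modules come from a finite catalogue, and reachability is PSPACE-complete, as it is without modules. Ji lists the fixed catalogue among the limitations of the framework.

An agent harness has no natural bound on its modules. It can open another session, start another job, or build a tool on top of tools that it built earlier. Such self-extension is a main motivation for dynamic composition [2]. Checking one finite catalogue does not answer the designer's question: can *any* assembly of the available components reach a given state?

One might expect read-only modules to make this question easy, since adding such a module preserves the behavior of the existing ones [1, Theorem 2]. We show that the question is undecidable for them. On the other hand, it is decidable for some systems in which unboundedly many modules change the world. The answer depends on how permissions are arranged along dependencies.

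The central issue is whether a missed update can be detected. A module that only reads a provider may overlook some of its changes. A long chain of such modules behaves like a lossy channel. If the system can certify that nothing was missed, the chain can simulate a Turing machine. We identify three ways of obtaining such a certificate, and a fourth way of building unbounded memory from writers. The main work is to prove that, when unloading cannot be refused, there is no other source of undecidability.

The paper makes three contributions.

1. *A complete classification.* For the open systems and goals of Section 3, reachability is decidable for an architecture iff it contains no *relay*, *loop*, *comb*, or *fork*. If modules can refuse unloading, it must also contain no *latch* (Theorem 1).
2. *Complexity without writers.* For every architecture without writers, we determine whether reachability is PSPACE-complete, $\mathbf F_{\omega^\omega}$-complete, or undecidable. The lower bounds use only read-only modules (Theorem 2).
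3. *Consequences for verification.* For systems in which unloading cannot be refused, we determine when goals about the core alone are decidable and when finite catalogues of computable size suffice (Corollaries 1 and 2).

Section 2 recalls the background. Sections 3 and 4 give the language and its semantics. Sections 5 and 6 prove decidability and the lower bounds, and Section 7 combines them. Section 8 compares related work, and Section 9 discusses limitations.

## 2. Preliminaries

### 2.1. Causal theories and RAT

We use literal-headed causal theories [3]. A *state* is a complete consistent set of literals. A set of rules $h\Leftarrow\psi$, where $h$ is a literal or $\bot$, *explains* a state $s$ if the heads of the rules whose bodies hold in $s$ are exactly the literals of $s$.

An *action description* declares basic fluents, defined fluents, and actions. It has three kinds of laws:

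- static laws $\mathsf{caused}\ h\ \mathsf{if}\ \psi$, read as rules $h\Leftarrow\psi$;
- dynamic laws $\mathsf{caused}\ \ell\ \mathsf{if}\ \psi\ \mathsf{after}\ a\land\varphi$, with $\ell$ basic, written $a\ \mathsf{causes}\ \ell\ \mathsf{if}\ \varphi$ when $\psi=\top$;
- laws $\mathsf{nonexecutable}\ a\ \mathsf{if}\ \varphi$.

A state is *admissible* if the static laws, together with facts for its basic literals, explain it. A description is *stable* if, for every admissible $s$, the static laws and the inertia rules $\ell\Leftarrow\ell$ for the basic literals of $s$ explain only $s$. This is the condition $\mathsf{Succ}^0(s)=\{s\}$ of [1, Section 5.3].

A RAT system [1] has a *core* description and a catalogue of *modules*. A module is a description with an initializer for its private basic fluents. For a set $K$ of active modules, $\mathcal D[K]$ is the union of their descriptions with the core. A *configuration* $\langle K,s\rangle$ pairs $K$ with an admissible state of $\mathcal D[K]$.

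An action $a$ of $\mathcal D[K]$ that is not blocked in $s$ leads to $\langle K',s'\rangle$ as follows. The action $\mathit{load}(M)$ adds an inactive module, $\mathit{unload}(M)$ removes an active one, and other actions keep $K$. The state $s'$ must be explained by the following rules together:

- the static laws of $\mathcal D[K']$;
- $\ell\Leftarrow\psi$ for each dynamic law for $a$ in $\mathcal D[K]$ with $s\models\varphi$;
- inertia for the surviving basic literals of $s$;
- when loading, facts for one assignment permitted by the initializer.

A module is a *read-only extension* [1, Section 5.4] if it meets four conditions. Its static laws only define its new defined fluents, uniquely and acyclically. Its dynamic laws update only its private fluents, and do so consistently for existing actions. It blocks no existing ordinary action. Its initializer always permits an assignment.

### 2.2. Well-quasi-orders

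A sequence in a quasi-order is *bad* if no element is less than or equal to a later one. A *well-quasi-order* (wqo) has no infinite bad sequence. Subwords need not be contiguous. We use three known facts.

**(W1)** Words over a finite alphabet are wqo by the subword relation. Finite unordered forests of bounded height, with labels from a finite set, are wqo by deletion of subtrees. Both statements follow from Higman's lemma [4].

**(W2)** Every subword-closed language over a finite alphabet is a finite union of products of factors $\{a,\varepsilon\}$ and $\Gamma^*$, where $a$ is a letter and $\Gamma$ a set of letters [5].

**(W3)** There is a multiply-recursive function $f$ such that, for $p,N\ge2$, every bad sequence $w_0,w_1,\ldots$ over $p$ letters with $|w_i|\le N^{i+1}$ has length at most $F_{\omega^\omega}(f(p+N))$. A problem solvable in time elementary in this bound, with $p$ and $N$ elementary in the input size, belongs to the hyper-Ackermannian class $\mathbf F_{\omega^\omega}$. See [6, Section 5] and [7, Section 4].

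### 2.3. Problems used in reductions

*Rectangle tiling* asks whether copies of given square tiles with colored edges can fill some nonempty rectangle so that adjacent edges agree and all outer edges are white. It is undecidable by the standard encoding of halting computations [8]. Stacking two copies of a solution gives one with at least two rows. Halting of two-counter machines is also undecidable [9].

A *lossy channel system* has finitely many control states and one queue that may lose letters at any time. Each rule changes the control state and either appends a given letter or removes a given letter from the front. Reachability of a control state from the initial state and the empty queue is $\mathbf F_{\omega^\omega}$-complete, and hence not multiply-recursive [10, 11].

## 3. Open Reconfigurable Action Theories

### 3.1. Motivating example

Suppose the core describes a workspace. A *feed* listens to the workspace actions and summarizes them. A *filter* reads one feed or one other filter. A *session* can change the workspace. A *job* reads one session and can also change the workspace. Any number of each may be loaded.

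Reachability is decidable for all systems of this form. It becomes undecidable after any one of the following changes:

1. a filter may listen to the actions of its provider;
2. a job may also read a filter;
3. a filter may read an additional feed;
4. a job may read two sessions.

### 3.2. Architectures and templates

**Definition 1 (Architecture).** An *architecture* $\mathfrak A$ is a finite set of *types*. Each type has a finite list of *slots*. Each slot *admits* a nonempty set of types and has a *mode*, which is read, listen, or veto. Each type also has a *core mode* from this list and may be declared a *writer*. The modes listen and veto are called *hooks*.

An *instance* of type $t$ is a finite term $x=t(\nu;x_1,\ldots,x_k)$. Here $\nu\in\mathbb N$ is a serial number, and $x_1,\ldots,x_k$ are distinct instances whose types are admitted by the respective slots. They are the *providers* of $x$, and $x$ is their *consumer*. The proper subterms of $x$ that are instances lie *below* $x$. We assume that every type has an instance, since other types can be deleted.

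**Definition 2 (Open RAT system).** An *open RAT system* over $\mathfrak A$ has a stable core, an admissible initial core state $c_0$, finite sets $P,E,A$ of names with $E\ne\emptyset$, and one *template* for each type.

The template makes each instance $x$ a module with private basic fluents $p(x)$, defined fluents $e(x)$, and *own actions* $a(x)$, for $p\in P$, $e\in E$, and $a\in A$. The module also declares all core fluents, all fluents $e(x_i)$, and the actions it *hooks*. These are the own actions of providers in hook slots and, if the core mode is a hook, the ordinary core actions. The template consists of the following.

(i) For each $e$, it has the laws $\mathsf{caused}\ e(x)\ \mathsf{if}\ \psi_e$ and $\mathsf{caused}\ \neg e(x)\ \mathsf{if}\ \neg\psi_e$. These definitions are acyclic.

(ii) It has laws $a\ \mathsf{causes}\ \ell\ \mathsf{if}\ \varphi$ and $\mathsf{nonexecutable}\ a\ \mathsf{if}\ \varphi$ for own and hooked actions. Effects concern the fluents $p(x)$, except that a writer's own actions may also affect basic core fluents. For an action hooked in listen mode, the template has no nonexecutability law and never has conflicting effects.

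(iii) Its initializer is a formula over the core fluents, the $e(x_i)$, and the $p(x)$.

No law of the core or of a template mentions loading or unloading. We call this *free unloading*. With *guarded unloading*, templates may also contain laws $\mathsf{nonexecutable}\ \mathit{unload}(x)\ \mathsf{if}\ \varphi$. Unloading is free unless stated otherwise.

Executions start at $\langle\emptyset,c_0\rangle$ and follow Section 2.1. Each is thus an execution of an ordinary finite RAT system, whose catalogue consists of the instances that are loaded.

The *local state* of $x$ is its assignment to the $p(x)$, and its *output* is its assignment to the $e(x)$. Its *input* consists of the core state and the outputs of its providers.

A *goal* consists of a possibly empty list of types and a propositional formula. It holds if there are distinct active instances of those types whose outputs, together with the core state, satisfy the formula. The problem $\mathsf{Reach}(\mathfrak A)$ asks whether a given open system over $\mathfrak A$ can reach a given goal.

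### 3.3. Five patterns

The *type graph* has an edge from $t$ to $u$ for each slot of $t$ that admits $u$. It is a *hook edge* if that slot is a hook. A type *reaches* another if there is a possibly empty path between them. A slot *leads to* $u$ if it admits a type that reaches $u$. A type is *recursive* if it lies on a cycle. It is an *anchor* if it is a writer or its core mode is a hook.

**Definition 3 (Patterns).** An architecture contains

- a **relay** if its type graph has a cycle of hook edges;
- a **loop** if some type has a possibly empty path of hook edges to an anchor and also a slot that leads to a recursive type, where this slot is not the one used by the first edge of the path;
- a **comb** if some type $t$ has two slots, one leading to $t$ and the other to an anchor;
- a **fork** if some writer reaches a type with two slots that both lead to writers;
- a **latch** if some writer reaches a type whose core mode is veto or which has a veto slot admitting a writer.

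Each condition can be checked in polynomial time. The architecture of Section 3.1 contains no pattern. Its four modifications contain only a relay, only a loop, only a comb, and only a fork, respectively.

## 4. Transition semantics

### 4.1. Steps of an open system

The *participants* of an ordinary action are its owner, if it has one, and the active instances that hook it.

**Lemma 1.** In every configuration, the active set is closed under providers, and each output is a function of the instance's local state and input. The transitions are as follows.

(i) An inactive instance with active providers can be loaded in any local state permitted by its initializer. An active instance without active consumers can be unloaded. The core state and the other local states do not change.

(ii) An ordinary action requires that no participant blocks it or has conflicting effects. Each participant updates its local state as a function of its local state and input before the action. Other local states do not change. For a core action, the core makes one of its own transitions. For an action of a writer, the possible next core states are determined by the current core state and the writer's effects. Other actions preserve the core state.

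*Proof.* Explanation can be tested separately on each fluent, together with the absence of $\bot$. Only laws of $x$ have heads on $e(x)$. If $x$ is inactive and a consumer is active, then $e(x)$ is declared but unsupported, so no state is explained. For a set closed under providers, Definition 2(i) supports exactly one value of each $e(x)$, by induction on terms.

No static law has a head on $p(x)$. This fluent therefore takes the value given by an effect or by initialization, if there is one, and otherwise keeps its value. Conflicting effects leave no successor. Finally, core laws mention only core fluents. When no dynamic rule concerns these fluents, stability preserves the core state. ∎

In particular, an instance reads the same providers throughout its lifetime, and none of them is reinitialized during that time.

### 4.2. Removing shared providers

We represent the goal by a new nonwriter type $g$. It has one read slot for each listed type, core mode read, and the goal formula as initializer. No slot admits $g$, and adding it creates no pattern. The goal is reachable iff there is a *witness*, that is, an execution ending with the loading of an instance of $g$. We also call that instance $g$.

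A witness is *normal* if it loads each instance at most once and every loaded nonwriter other than $g$ has exactly one consumer among the loaded instances.

**Lemma 2.** If there is a witness, there is a normal witness.

*Proof.* First give a fresh serial number to the instance in each loading step, and use the currently active renamed instances as its providers. By Lemma 1 this gives a witness with no reloading.

A *copy* of $x$ is a sequence $(x_0,\ldots,x_m)$ of loaded instances with the following properties: $x_m=x$, the instance $x_0$ is $g$ or a writer, and each later member is a nonwriter provider of the preceding one. Thus $g$ and each writer have exactly one copy. If $x$ has provider $y$ in some slot, a copy $\pi$ of $x$ has in that slot the provider $(y)$ when $y$ is a writer, and $\pi y$ otherwise. With distinct serial numbers, the copies form a finite set of instances satisfying the condition on consumers.

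We simulate the witness and maintain the following invariant. The core states agree, and each copy is active exactly when its original is, with the same local state. Inputs and outputs then also agree.

A loading or unloading step is performed on every copy. A core action or writer action is performed once. Its participants are copies of the original participants, so the invariant is preserved.

Now let a nonwriter $x$ perform an action. Each copy of $x$ has one consumer. Different copies have different consumers, because the providers of an instance are distinct. Let the copies act one at a time, in order of nonincreasing term height of their consumers.

Consider the turn of a copy $\pi$ with consumer $\pi'$. Only earlier copies and their consumers have changed. None of those consumers equals $\pi'$ or lies below it. No earlier copy lies below $\pi'$ either, since every path to that copy passes through its consumer. Hence $\pi$ and, if it is active, $\pi'$ still have the local states and inputs from before the original step. They therefore act and react as their originals did. After the last copy has acted, the invariant holds again. ∎

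## 5. Deciding reachability

Throughout this section, $\mathfrak A$ contains no relay, loop, comb, or fork. We split a normal witness into two parts. The first may have unboundedly many writers but has bounded dependency depth. The second may have unbounded depth but only reads the first.

### 5.1. Separating the base from its observers

The *shape* of an instance is its term viewed as a tree. An instance is *coupled* if its type is an anchor or it has a coupled provider in a hook slot. Let $n$ be the number of types, including $g$, and let $k\ge2$ bound the number of slots of a type.

**Lemma 3.**

(i) Every path of hook edges has fewer than $n$ edges.

(ii) In the shape of a writer, each branch has at most $n$ nodes, and all writer nodes lie on one branch.

(iii) In any shape, at most $b=k^{3n}$ nodes are coupled or lie below a coupled node.

*Proof.* Part (i) holds because there is no relay.

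Let $s_0$ be a coupled node, and let $s_0,\ldots,s_r$ be a path through hook slots to an anchor. Consider a node of the subtree at $s_0$ other than $s_0,\ldots,s_{r-1}$, and suppose its type is recursive. If it equals $s_r$ or lies below $s_r$, there is a loop at the type of $s_r$, with the empty path. Otherwise its branch leaves the path at some $s_j$ through another slot, and there is a loop at the type of $s_j$.

These nodes therefore have nonrecursive types, which cannot repeat on a branch. Each branch of the subtree has at most $r+n$ nodes, so the subtree has at most $k^{2n}$ nodes. The case $r=0$ gives the first claim of (ii). Two incomparable writer nodes below a writer would give a fork at their lowest common ancestor. This proves (ii).

Call a node *splitting* if two of its child subtrees contain anchors. Two splitting nodes of the same type on one branch would give a comb at the upper one. Each branch thus has at most $n$ splitting nodes, and a set of pairwise incomparable anchors has at most $k^n$ members. The subtrees at the uppermost coupled nodes are disjoint, and each contains an anchor. This proves (iii). ∎

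Fix a normal witness. Let $Z$ consist of the instances at the nodes of the shape of $g$ counted in Lemma 3(iii). It is closed under providers and contains every writer below $g$.

Call $g$ and the instances below it that are outside $Z$ *observers*. They are not anchors, so they form a tree by normality. If an observer has a provider $z\in Z$, then $z$ is coupled, since otherwise it would be a nonwriter with a second consumer in $Z$. The slot holding $z$ is therefore a read slot. It follows that observers participate only in actions of observers.

Every remaining instance belongs to exactly one *cluster*. A cluster consists of a writer outside $Z$ and the nonwriters reached from it through nonwriters. Indeed, following unique consumers upward from a remaining nonwriter must end at such a writer. By normality and Lemma 3(ii), a cluster is a tree of bounded size, and at most one of its slots holds a provider outside it. That provider is a writer, which we call the cluster's *host*.

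We now define these two parts independently of a witness. Let $Z$ be any set of at most $b$ instances that is closed under providers. Up to serial numbers, there are finitely many such sets.

**The base.** The *status* of an instance is either its local state or "inactive". A state of the transition system $B_Z$ records the core state, the statuses in $Z$, and a finite forest of clusters with their statuses. Active instances must have active providers. A cluster is a child of the cluster containing its host. A root cluster records its host in $Z$, if it has one. We ignore serial numbers in clusters, so the forest has finitely many possible labels and height at most $n$.

Initially the core state is $c_0$, all of $Z$ is inactive, and the forest is empty. A step does one of the following:

- it adds an entirely inactive cluster, choosing an existing writer of an admitted type as host if one is needed;
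- it discards an entirely inactive cluster that hosts no other;
- it performs a transition of Lemma 1 on the represented instances, other than unloading a member of $Z$.

The *signal* of a state consists of the core state and the outputs in $Z$, with $\bot$ for inactive members. The *trace* of a finite run is its sequence of signals with consecutive repetitions removed.

**Observer trees.** An *observer tree over $Z$* is a finite tree of nonanchor types. Each slot is filled by a child or, if it is a read slot, by a member of $Z$. The fillers at a node must be distinct and of admitted types.

A *move under a signal $\sigma$* is a loading step or an own action of a node. It is evaluated as in Lemma 1, with the core state and the outputs in $Z$ taken from $\sigma$. Loading requires all providers to have outputs other than $\bot$. To define moves for arbitrary signal words, we let an already active node read $\bot$ as a fixed default output. This convention is never needed along a trace.

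A tree with root type $g$ *accepts* $\sigma_1\cdots\sigma_m$ if, starting with all nodes inactive, it can load its root by $m$ consecutive blocks of moves, with the $j$th block under $\sigma_j$. Blocks may be empty.

**Lemma 4.** The goal is reachable iff, for some $Z$, some observer tree over $Z$ accepts a trace of $B_Z$.

*Proof.* Take a normal witness. Observers and members of $Z$ are loaded once and are active at the end, so they are never unloaded. Add all clusters at the start, hosts first, and delete the observer moves. This gives a run of $B_Z$. Grouping the deleted moves by the current position in its trace gives acceptance.

Conversely, assign distinct serial numbers and insert each block of moves into the base run at a point having the corresponding signal. These moves do not change the base. Observers do not participate in base actions. Their only providers in the base belong to $Z$, which is never unloaded. The result is a witness. ∎

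### 5.2. Regular properties of the base

**Lemma 5.** Given $Z$ and a regular language $L$ of signal words, it is decidable whether $B_Z$ has a trace in $L$.

*Proof.* Add to $B_Z$ a deterministic automaton for $L$ that reads the initial signal and every change of signal. Write $s\le s'$ if $s$ is obtained from $s'$ by deleting subtrees of the cluster forest. This is a decidable wqo by (W1). The set $U_0$ of states with an accepting automaton state is upward closed. We check the two conditions for the backward algorithm of [12, 13].

*Compatibility.* If $s\le s'$ and $s\to s_1$, then $s'$ can reach some state above or equal to $s_1$. Indeed, we can unload the extra clusters, consumers first, and discard them. This leaves the signal unchanged and reaches $s$ itself.

*Predecessors.* Let $s$ have $d$ clusters, and suppose $s_1\to s_2\ge s$. In $s_1$, keep the clusters that belong to the chosen occurrence of $s$ in $s_2$. Also keep the cluster in which the step takes place, if any, and its chain of hosts. If the step adds a cluster, keep that cluster's chain of hosts. Delete all other clusters.

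This leaves at most $d+n$ clusters and changes no input of a remaining instance. It only removes participants and consumers. The same step is therefore possible and leads to a state above or equal to $s$. Thus the upward closure of the predecessors of $\{s'\mid s'\ge s\}$ has a finite basis, which can be found by enumerating states with at most $d+n$ clusters.

Starting from $U_0$, repeatedly add the upward closure of the predecessors. The sequence stabilizes because $\le$ is a wqo. By compatibility, its limit consists exactly of the states that can reach $U_0$. ∎

### 5.3. Observer trees of unbounded depth

Subtrees of an observer tree are correlated because they read the same signals. They become independent if we replace a signal word by a language in which signals can be repeated freely. A *band* is a language $\Gamma_1^*\cdots\Gamma_m^*$, where each $\Gamma_j$ is a set of signals.

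The final search in the next proof adapts the unfolding-tree argument of Guillou, Mascle, and Waldburger [14].

**Lemma 6.** Given $Z$ and a band $D$, it is decidable whether some observer tree over $Z$ accepts a word in $D$. This problem belongs to $\mathbf F_{\omega^\omega}$.

*Proof.* Let $D=\Gamma_1^*\cdots\Gamma_m^*$. A *label* is a pair $(j,\sigma)$ with $\sigma\in\Gamma_j$, and $j$ is its *phase*.

A *run* of an observer tree, with any root type, starts with all nodes inactive and is a finite sequence of labeled events with nondecreasing phases. An event labeled $(j,\sigma)$ is either a move under $\sigma$ or a *look*, which changes nothing. The *record* of a run lists, for each look, its label and the root's output under $\sigma$. That output is $\bot$ if the root is inactive.

Let $H_t$ be the set of records of trees with root type $t$. The records of each tree are closed under subwords, since looks can be omitted. Some tree accepts a word in $D$ iff $H_g$ contains a one-letter word whose output is not $\bot$. We decide this in three steps.

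(i) *Decompose runs.* Cut a tree at all read slots that hold children. Call the part containing the root its *top cell*. Its cut slots are *open* and are marked with the root types of the removed subtrees. By Lemma 3(i), there are finitely many cells. Let $N\ge2$ bound the number of status assignments of a cell.

A *script* for a cell with $d$ open slots is a run of the cell in which every event also specifies outputs $o_1,\ldots,o_d$ for those slots. Its $i$th *demand* is the word listing the label and $o_i$ for every event.

We claim that a tree with top cell $\kappa$ and subtrees $\tau_1,\ldots,\tau_d$ has record $w$ iff $\kappa$ has a script with record $w$ whose $i$th demand is a record of $\tau_i$ for every $i$.

Given a run of the tree, keep its looks and the moves of $\kappa$, and annotate them with the actual outputs of the subtrees. This is a script. For $\tau_i$, keep its own moves and turn each script event into a look. The resulting record is the $i$th demand.

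Conversely, take a script and runs of the $\tau_i$ producing its demands. The looks divide each of these runs into segments. Before each script event, insert the segments that precede the corresponding looks. Merge them by phase, preserving the order within each segment. Their phases lie between those of the neighboring script events, so all phases are nondecreasing.

A move of $\tau_i$ depends only on its label and the state of $\tau_i$. It has no participant outside $\tau_i$, because open slots are read slots. Each script event therefore sees the outputs it specifies. This proves the claim.

(ii) *Shorten scripts.* For $w\in H_t$, let $\rho(t,w)$ be the least height of a tree with root type $t$ and record $w$. Closure under subwords gives

$$
w\text{ is a subword of }w'\in H_t\quad\Longrightarrow\quad\rho(t,w)\le\rho(t,w').\tag{1}
$$

Take a tree of least height and a script supplied by the claim. Delete all moves after the last look. Within each remaining stretch of moves, delete cycles in the state of the cell. The result is a script with record $w$ and at most $N|w|$ events. Its demands $w_i$ are subwords of the former demands. If $t_i$ is the type at open slot $i$, then

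$$
w_i\in H_{t_i},\qquad |w_i|\le N|w|,\qquad \rho(t_i,w_i)<\rho(t,w).\tag{2}
$$

(iii) *Search.* Define a recursive procedure $\mathsf{Test}(t,w)$. It fails if the recursion stack contains an earlier call $(t,w')$ with $w'$ a subword of $w$. Otherwise it tries every cell with root type $t$ and every script with record $w$ and at most $N|w|$ events. It succeeds if, for one of them, all calls $\mathsf{Test}(t_i,w_i)$ succeed.

By the claim, success implies $w\in H_t$. Conversely, let the initial call have $w\in H_t$, and always choose a script satisfying (2). Then $\rho$ strictly decreases along each branch. By (1), the stack test never rejects these calls, so the procedure succeeds.

Append to each word on the stack a new letter naming its type. The calls that pass the stack test then form a bad sequence. If the initial word has length one, the word at depth $i$ has length at most $N^i+1\le N^{i+1}$. Thus (W3) bounds the recursion depth. The running time is elementary in this bound and in the input size. ∎

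### 5.4. The decision procedure

**Proposition 1.** If $\mathfrak A$ contains no relay, loop, comb, or fork, then $\mathsf{Reach}(\mathfrak A)$ is decidable.

*Proof.* Reachability is semidecidable by enumerating executions. For unreachability, enumerate certificates that give, for each $Z$, finitely many bands satisfying two conditions:

- their union contains every trace of $B_Z$;
- none contains a word accepted by an observer tree over $Z$.

The first condition is decidable by applying Lemma 5 to the complement of the union. The second is decidable by Lemma 6. By Lemma 4, a certificate proves unreachability.

Suppose the goal is unreachable. Let $L_Z$ consist of all words obtained from traces of $B_Z$ by deleting and repeating letters. A tree that accepts such a word also accepts the trace: join the blocks for repeated letters and use empty blocks for deleted ones. Hence no word of $L_Z$ is accepted.

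Apply (W2) to $L_Z$. Since $L_Z$ is closed under repeating letters, each factor $\{a,\varepsilon\}$ can be replaced by $\{a\}^*$. Thus $L_Z$ is a finite union of bands, and a certificate exists. Running the two enumerations in parallel decides the problem. ∎

## 6. Lower bounds

### 6.1. Roles and wires

The reductions must work in every architecture containing a pattern. We describe templates by finite tables, which translate directly into laws. Choices are represented by different action names. An instance *displays* a value by including it in its output.

On loading, an instance takes a permanent *role*, which it displays. Its initializer permits a role only if the providers display the roles required for it. The role *idle* is always permitted and does nothing. Idle instances fill unused slots.

A *wire* is a role that displays the outputs of designated providers through its static laws. If a slot leads to a type $u$, a fixed finite sequence of wire roles gives immediate access to the output of an instance of $u$. We then say that the consumer *reads* that instance.

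We regard a reloaded instance as a new one. Several instances may read the same instance, and the arguments below allow this. Hooks are used only for listening.

### 6.2. Relays and loops

A *ticker* is an instance, or the core, for which certain steps are called *ticks*. Let $n_x$ be the number of ticks of $x$ so far. A ticker displays the parity of $n_x$ and whether $n_x=0$.

We say that $x$ *follows* $y$ if it reads $y$, can take its role only when $n_y=0$, and can tick only when their parities differ. The values of $n_y$ at successive ticks of $x$ then alternate in parity, starting with an odd value. They are therefore strictly increasing, which gives the following fact.

**(F1)** If $x$ follows $y$, then $n_x\le n_y$. If $n_x=n_y$, the $i$th tick of $x$ occurred while $n_y=i$, for every $i$.

We say that $x$ *guards* $y$ if it follows $y$, hooks its actions, and sets a permanent failure flag when $y$ ticks while their parities differ. Until it fails, $n_y-n_x\in\{0,1\}$.

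**(F2)** If $x$ guards $y$, has not failed, and has the same parity as $y$, then $n_x=n_y$.

A writer can guard the core without a hook. Give the core no ordinary actions. The writer follows the core and has an additional action that makes the core tick when their parities agree. This action is allowed only if the core has never ticked or this instance has used the action before. At most one instance, the *owner*, ever uses it, and (F2) holds for the owner.

Now fix a tile set. A *row* follows another ticker, its *predecessor*. This is either another row or a ticker that always displays white. Each tick of a row places a tile. Its west color must equal the east color of the row's previous tile, or white for the first tile. Its south color must equal the color displayed by the predecessor. The row then displays the tile's north color.

Through static laws, a row displays *ok* if all of the following hold:

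- it has placed a tile, and its last east color is white;
- it has not failed, and its parity agrees with its predecessor's;
- its predecessor, if a row, is ok.

An ok row is *complete* if all its north colors have been white. By (F1), a complete row and the rows below it form a solution whenever it has ticked as often as the predecessor of the bottom row. Conversely, any solution can be laid column by column, from bottom to top in each column.

**Proposition 2.** If $\mathfrak A$ contains a relay or a loop, then $\mathsf{Reach}(\mathfrak A)$ is undecidable.

*Proof.* For a relay, choose a simple cycle of hook edges. Each type on it gets two roles. One is a source, which ticks freely and displays white. The other is a row that guards its provider along the cycle. The goal is a complete row of a fixed type on the cycle. By (F2), all its rows and their source have ticked equally often, so they form a solution. Laying a given solution column by column raises no failure flag.

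For a loop, let $s_0,\ldots,s_r$ be the path of hook edges to an anchor. Let the separate slot of $s_0$ lead to the recursive type $u$. Rows have type $u$ and read each other through wires around a cycle. The bottom row follows the core.

Introduce monitor roles $m_0,\ldots,m_r$ of types $s_0,\ldots,s_r$. For $j<r$, monitor $m_j$ guards $m_{j+1}$. Monitor $m_r$ guards the core, using its core hook or its write permission. In the former case the core ticks freely. Monitor $m_0$ also follows a row through the separate slot.

The goal requires this row to be complete, and all these monitors to be unfailed and to have the parity of the core. In the writer case, it also requires $m_r$ to be the owner. Static laws make these conditions visible at $m_0$. By (F1) and (F2),

$$
n_{\text{core}}=n_{m_0}\le n_{\text{top row}}\le\cdots\le n_{\text{bottom row}}\le n_{\text{core}}.
$$

All counts are equal, so the rows form a solution.

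Conversely, given a solution, first load all rows, wires, and monitors. For each column, tick the core, then the rows from bottom to top, and then $m_r,\ldots,m_0$. This reaches the goal. ∎

### 6.3. Combs

In a comb, the long chain need not contain any hook, so its members can miss updates. We give each member only two observations to make. Anchors certify that neighboring members make their observations at consecutive times. Together the members act as a two-head automaton [15].

**Proposition 3.** If $\mathfrak A$ contains a comb, then $\mathsf{Reach}(\mathfrak A)$ is undecidable.

*Proof.* We again reduce rectangle tiling.

(i) *The core.* The core generates a word $w_1\cdots w_L$ listing tiles row by row from the bottom. Each letter has a flag saying whether it ends a row. The finite control checks that there are at least two rows, that horizontal neighbors agree, and that the first and last tile of each row have white west and east edges, respectively. It also checks the white south edges of the first row and the white north edges of the last, guessing which row is last. The core displays the current letter and whether the current position starts row 1, starts row 2, or is last.

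A letter *fits* another if its north color is the other's south color and their flags agree. Let $m$ be the length of the first row. The word encodes a solution iff

$$
w_i\text{ fits }w_{i+m}\qquad(1\le i\le L-m).\tag{3}
$$

(ii) *Markers.* An instance of the anchor type can take the role *marker*. It initially waits and can be *set* once, at the current position. We ensure the following property. Whenever the core displays *settled* at position $j$, an active marker set at position $p$ displays the *age* $\min(j-p,2)$.

If the anchor hooks the core, the core is settled at every position. A marker sets itself by an own action and increases its age whenever the core advances.

If the anchor is a writer, each position $j$ has these stages:

1. The core generates $w_j$.
2. One waiting marker takes age 0.
3. The core is settled until it chooses to continue.
4. If $j>1$, a marker of age 1 takes age 2.
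5. A marker of age 0 takes age 1.

Each marker action is enabled only at its stage and advances the core to the next stage. By induction on $j$, exactly one marker is set at each position reached at stage 3, and the ages are correct. Unloading a marker can only stop this process.

(iii) *Probes.* Let $t$ be the type with the two slots of the comb. A *probe* has type $t$. It reads a first marker through the slot leading to the anchor. Through the other slot it reads a second instance of $t$, which serves as a wire for both its slots. In this way the probe also reads a second marker and, unless it is a bottom probe, a preceding probe. It displays the ages of its two markers.

For $h=1,2$, a probe can once record the current letter and whether the position is last. This requires a settled core, age 0 at its $h$th marker, and age 1 at the preceding probe's $h$th marker. For a bottom probe, the last requirement is replaced by the requirement that the position starts row $h$.

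A probe is *ok* if it has made both recordings, the first letter fits the second, and its preceding probe, if any, is ok. The goal is an ok probe whose second recording was at the last position.

In such a chain, the $i$th probe from the bottom recorded positions $i$ and $m+i$, by induction on $i$. The goal therefore implies (3). Conversely, given a solution, load $L$ markers and $L-m$ probes, with probe $i$ reading markers $i$ and $m+i$. Generate the word, set marker $j$ at position $j$, and let the probes record. This reaches the goal. ∎

### 6.4. Forks

**Proposition 4.** If $\mathfrak A$ contains a fork, then $\mathsf{Reach}(\mathfrak A)$ is undecidable, even for goals about the core alone.

*Proof.* Using wires, an instance of the first writer type can read two writers, of types $u_0$ and $u_1$. Call their roles *link* and *node*, respectively. We simulate a two-counter machine, whose control state is kept in the core. Each instruction is a sequence of stages. At each stage, one link or node acts and advances the core.

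Initially, for each counter, one new node becomes its *bottom* and its *top*. The instructions for that counter are as follows.

- *Increment.* A new node becomes *next*. An unused link that reads the top and the next node records them as its lower and upper ends. The top becomes *stored*. The next node becomes the top.
- *Decrement.* A stored node becomes next. A link confirms that its upper end is the top and its lower end is next. The top becomes *removed*. The next node becomes the top.
- *Zero test.* The top acts, provided it is the bottom.

The following invariant holds between instructions. A counter of value $v$ corresponds to distinct nodes $x_0,\ldots,x_v$, with bottom $x_0$ and top $x_v$. Every used link whose upper end is some $x_i$ has $i\ge1$ and lower end $x_{i-1}$. No node is next.

Each completed instruction preserves the invariant and is a legal machine step. In particular, a decrement can finish only if its next node is $x_{v-1}$. An unloaded node or link never acts again, which can only stop the simulation.

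Conversely, every machine run can be simulated by loading a fresh node, link, and wires for each increment. The nodes of a counter alternate between $u_0$ and $u_1$. The goal is the halting state of the core. ∎

### 6.5. Recursive types

The next reduction uses one instance for each step of a channel system, as in [14, Proposition 11].

**Proposition 5.** If $\mathfrak A$ has a recursive type, then $\mathsf{Reach}(\mathfrak A)$ is $\mathbf F_{\omega^\omega}$-hard, even if hooks and write permissions are unused.

*Proof.* Fix a lossy channel system. Instances of the recursive type, called *stages*, read one another through wires.

A stage *emits* a letter by displaying it and flipping a bit that is initially 0. It can *receive* its predecessor's displayed letter when the predecessor's bit differs from the last value it recorded, initially 0. It then records the new value. The received letters thus form a subword of the emitted letters.

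The bottom stage displays the initial control state and emits nothing. Every other stage has a rule as its role. It can take that role only if its predecessor displays the rule's source state.

- A stage for appending $a$ displays the target state immediately. It emits or drops each received letter, and may finally emit $a$ and stop.
- A stage for removing $a$ drops received letters until it chooses to consume a received $a$. It then displays the target state and emits or drops each later letter.

By induction along the chain, if a stage displays $q$ and has emitted $w$, then the channel configuration $(q,w)$ is reachable.

Conversely, take a channel run $(q_0,w_0),\ldots,(q_h,w_h)$, with losses included in its steps and $w_0=\varepsilon$. We construct inductively an execution in which stage $i$ first displays $q_i$ and then emits $w_i$. Load stage $i+1$ and its wires just after stage $i$ displays $q_i$. Insert a reception after each emission of stage $i$, dropping the letters that the run loses. Add the final emission if the rule appends a letter. These insertions do not affect earlier stages.

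The goal is a stage displaying the target control state. ∎

## 7. The classification and its computational complexity

### 7.1. All architectures

**Theorem 1 (Decidability of open RAT reachability).** Let $\mathfrak A$ be an architecture.

(i) With free unloading, $\mathsf{Reach}(\mathfrak A)$ is decidable iff $\mathfrak A$ contains no relay, loop, comb, or fork.

(ii) With guarded unloading, $\mathsf{Reach}(\mathfrak A)$ is decidable iff $\mathfrak A$ contains no relay, loop, comb, fork, or latch.

*Proof.* Part (i) combines Propositions 1–4. Their undecidability results also apply in (ii). Two claims remain.

*A latch gives undecidability.* We simulate a two-counter machine, with its control state in the core. A *tester* performs the zero test of counter $j$ by an action $z_j$. If the latch vetoes the core, the tester is the core. Otherwise it is one instance of the vetoed writer type, elected by an action that the core permits only once.

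A *$j$-token* is an instance of the writer at which the latch starts. It either is, or reads, an instance of the vetoing type that always blocks the tester's action $z_j$. When the tester is an instance, the initializer of the blocking role checks that its provider has been elected.

A token turns on by performing an increment of counter $j$ and turns off by performing a decrement. It refuses unloading while on. The counter value is the number of $j$-tokens that are on. If it is positive, Lemma 1 implies that some instance blocking $z_j$ is active. The simulation is therefore sound.

To simulate any machine run, load a token and fresh supporting instances just before each increment. Unload them just after that token's decrement, keeping the tester.

*Without the five patterns, reachability is decidable.* Lemma 2 still holds, because copies satisfy the same unloading conditions as their originals. We show that a normal witness can avoid unloading altogether.

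Only cluster members are ever unloaded. Call one *retired* once it, or an instance above it in its cluster, has been unloaded. Delete all unloading steps, and delete all loading steps and own actions of instances that are already retired.

An unretired instance that is active or being loaded has only unretired providers. A deleted own action belongs to a retired nonwriter whose unique consumer is also retired. The deletions therefore change neither the core nor the local states and inputs of unretired instances. A retired instance that stays active can participate in a remaining step only by hooking the core or its host. Since there is no latch, such a hook has listen mode and cannot prevent the step. We have thus obtained a witness without unloading.

Lemma 4 now holds with unloading and discarding removed from $B_Z$. In this system an extra cluster never prevents a step, again because it can only listen to the core and its host. If $s\le s'$, every step of $s$ can therefore be performed from $s'$ and preserves the order. This is the compatibility condition in Lemma 5. The rest of Section 5 applies unchanged. ∎

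### 7.2. Architectures without writers

**Theorem 2 (Complexity without writers).** Let $\mathfrak A$ be a fixed architecture without writers. With either free or guarded unloading, $\mathsf{Reach}(\mathfrak A)$ is

(i) PSPACE-complete if no type is recursive;

(ii) $\mathbf F_{\omega^\omega}$-complete if some type is recursive and there is no relay, loop, or comb;

(iii) undecidable otherwise.

All three lower bounds hold for systems in which every instance is a read-only extension once its providers are active.

*Proof.* A normal witness loads only $g$ and instances below it, and unloads nothing. The two kinds of unloading are therefore equivalent here.

In case (i), the shape of $g$ has size linear in the length of the goal. Guess this shape and search the resulting finite system in polynomial space. Hardness holds for the core alone by [1, Theorem 4]. The core in that reduction has no static laws and is stable.

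In case (ii), hardness is Proposition 5. For membership, $B_Z$ has no clusters and is a finite graph of elementary size. Each path in its acyclic graph of strongly connected components, starting at the initial component, defines a band. The $j$th set of the band consists of the signals in the $j$th component.

Every trace lies in one of these bands. Conversely, each word of such a band is obtained from a trace by deleting and repeating letters, because the states of a component can be visited in any order. By Lemma 4, the goal is reachable iff one of these bands contains an accepted word. This requires elementarily many applications of Lemma 6 to inputs of elementary size.

Case (iii) follows from Propositions 2 and 3.

In the absence of writers, the templates in these reductions affect only their own fluents and use hooks only for listening. The idle role makes their initializers nonempty. Their instances are therefore read-only extensions. ∎

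### 7.3. Core goals and finite catalogues

Many safety questions concern only the world state. Patterns that no writer reaches are irrelevant to them.

**Corollary 1.** With free unloading, reachability of goals about the core alone is decidable for $\mathfrak A$ iff no writer reaches a recursive type and there is no fork.

*Proof.* For these goals $g$ has no slots, so a normal witness otherwise uses only types reached by writers. Under the stated condition, these types include no recursive type and form no fork. They thus form none of the four patterns, and Proposition 1 applies.

A fork gives undecidability by Proposition 4. If a writer reaches a recursive type, use the loop reduction with that writer as the only monitor. Give it an action that sets a core fluent when the goal of that reduction holds. ∎

The translations in [1] apply to finite catalogues. The next result says when checking such catalogues can be complete for an open system.

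**Corollary 2.** Assume free unloading. The following are equivalent for an architecture $\mathfrak A$.

(i) There is a computable function $f$ such that every reachable goal can be reached using at most $f(m)$ distinct instances, where $m$ is the size of the system and goal.

(ii) The architecture contains no relay, loop, comb, or fork.

If $\mathfrak A$ has a recursive type, no such $f$ is multiply-recursive.

*Proof.* Given $f$, enumerate the catalogues of at most $f(m)$ instances that are closed under providers, up to serial numbers, and search each finite system. This decides reachability in time elementary in $m+f(m)$, in addition to the time for computing $f(m)$. Theorem 1 gives (ii), and Proposition 5 gives the last claim.

Conversely, assume (ii). Decide all inputs of size $m$, find an execution for each positive input, and let $f(m)$ be the largest number of instances used. ∎

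## 8. Related work

**Action theories with unboundedly many objects.** We take the transition semantics and read-only extensions from Ji [1]. Bounded situation calculus theories obtain decidability by limiting the number of objects in each state [16]. Planning with object creation is undecidable in general [17]. Our conditions place no bound on the number of active instances. They concern permissions and dependencies, and they are exact for the language of Section 3.

**Unreliable networks.** The closest technique is that of Guillou, Mascle, and Waldburger [14], who prove $\mathbf F_{\omega^\omega}$-completeness of coverability in unreliable broadcast networks with registers. Copying processes, shortening local runs, and minimizing derivation trees by the subword order all occur in their proof. Their model has neither reliable listeners nor a unique shared store. Here providers can be read simultaneously through static laws, actions can have several participants, and neither the core nor the writers can be copied. Lemmas 2–4 and the use of bands address these differences.

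Chambart and Schnoebelen classify fixed finite topologies that mix lossy and perfect channels [18]. Our architectures instead generate infinitely many topologies of finite-state modules. The loop reduction is related to Suzuki's undecidability theorem for rings [19]. Comparing counts at the two ends of a chain to exclude losses is also used by Giménez and Jonsson [20].

**Systems of bounded depth.** Lemma 5 uses the standard theory of well-structured systems [12, 13]. Forests of bounded height similarly underlie depth-bounded processes [21] and nested reset counter systems [22]. Delpy, Muscholl, and Sutre study tree networks under bounds on depth and communication phases [23]. Our decidable architectures allow arbitrarily long dependency paths and arbitrarily many interactions along them. Only the base needs bounded depth. The certificates in Proposition 1 follow the idea of proving safety by downward-closed approximations [24].

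**Component models.** Aeolus studies deployment with unboundedly many components, where decidability depends on capacity constraints and conflicts [25]. Cordis studies dependency management and the reversal of component effects [2]. Neither classifies reachability by read, listen, veto, and write permissions.

## 9. Discussion and conclusion

### 9.1. Relation to harness architectures

The patterns depend only on declared interfaces and permissions. A harness can therefore exclude them before the laws of its tools are known. Doing so guarantees decidability for every open system over that architecture. The presence of a pattern means that no algorithm handles all such systems, although particular ones may still be easy.

### 9.2. Limitations

- *Language.* Templates are propositional, and an instance keeps its providers until it is unloaded. The core is stable, executions start without instances, and loading and unloading have no dynamic effects. The harness creates new instances but does not invent templates.
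- *Goals.* Goals are existential. They cannot directly require that no instance of some type is active or that two instances share a provider.
- *Cost.* The procedures establish decidability and are not practical algorithms. We have not determined the exact complexity of decidable architectures with writers.

### 9.3. Future work

Replacing a provider while its consumer keeps its state would invalidate the persistence of providers used in our reductions. Allowing unloading to affect the core would invalidate the removal of extra clusters in Lemma 5. Each extension needs its own classification.

### 9.4. Conclusion

With a finite catalogue, reconfiguration does not raise the complexity of reachability. With unbounded instantiation it does, even for modules that preserve all existing behavior. For the open systems defined here, four dependency patterns account for all undecidability under free unloading, and five under guarded unloading.
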